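# Tight Limits on Joint Stocking and Product Offer Decisions Over a Network Under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Topaloglu (2013) solves a joint stocking and product offer problem with Poisson demand and multinomial logit choice, and suggests that the approach may carry over to the probabilistic nonlinear program of network revenue management. We determine how well the resulting network model can be approximated. Products belong to disjoint logit markets, stocking quantities are continuous, and each stocked unit occupies capacity on at most $d$ resources. Without stocking costs, and with capacities that are large relative to $\log d$, a randomized algorithm obtains nearly half of the optimal revenue. When $d$ is unrestricted, any larger constant fraction is NP-hard to obtain, even with such capacities. With stocking costs, the best guarantee is of order $\log\log\log d/\log d$ for large $d$ unless NP = RP, and large capacities do not improve it. Under the same assumption, the best guarantee with no stocking costs and arbitrary capacities is of order $\log\log d/\log d$. The algorithms for the last two cases run in time polynomial in the input length and the largest capacity.

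**Keywords:** Assortment; multinomial logit; network revenue management; hardness of approximation.

---

A firm that sells substitutable products makes two linked decisions. Its offer sets determine the demand for each product, and its stocking quantities determine how much of that demand is served. Topaloglu (2013) shows that the multinomial logit model makes this link manageable. Once the offer sets are replaced by the demands that they induce, the choice model reduces to a few linear constraints and the expected profit separates by product. A dynamic program then solves the problem to any additive precision.

In that model, stock is available in any amount. Often, however, products draw on shared resources, as itineraries draw on the seats of flight legs. Section 1 of Topaloglu (2013) points to this setting. It suggests that the tractability of the logit model may allow a choice based version of the probabilistic nonlinear program, which divides the capacities among the itineraries in advance.

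This version is easy to write down, and three of its simplifications are easy to solve. If the mean demands are fixed, then it is a linear program. If the random demands are replaced by their means, then it is again a linear program. If the capacities are removed, then it splits into copies of the problem in Topaloglu (2013). One may therefore expect accurate solutions to be available, at least when the capacities are large. We show that they are not, and we identify the accuracy that is available.

Let $d$ bound the number of resources used by a product. Our contributions are as follows, where the algorithms are randomized and the negative results assume that NP ≠ RP. 1) With no stocking costs, large capacities and unrestricted $d$, the approximation threshold is exactly $1/2$. Even when $d=1$, no guarantee above $84/85$ is possible. 2) With stocking costs and multiple markets, the threshold is $\Theta(\log\log\log d/\log d)$ as $d$ grows, for both small and large capacities. The triple logarithm arises because a market makes two nested choices: how much demand to attract, and which products receive it. 3) If there are no stocking costs or there is only one market, then the threshold over arbitrary capacities is $\Theta(\log\log d/\log d)$.

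We discuss earlier work in Section 1 and state the model in Section 2. Sections 3 and 4 prove the two sides of the threshold $1/2$. Section 5 gives the lower bounds that depend on $d$, and Section 6 matches them. Section 7 lists what remains open.

## 1 Literature Review

We use static substitution, as in van Ryzin and Mahajan (1999) and Topaloglu (2013), so a customer whose chosen product has run out is lost. Sun, Udwani and Shen (2024) and Feldman, Zhang and Huang (2026) give approximation algorithms for stocking problems in which choices respond to the remaining inventory. Talluri and van Ryzin (2005) describe the probabilistic nonlinear program under independent demands. Liu and van Ryzin (2008) study a deterministic network model with disjoint logit markets, and Gallego, Ratliff and Shebalov (2015) give its compact form. We know of no earlier approximation threshold for the probabilistic nonlinear program under logit choice.

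A factor of two is known for logit assortments whose products are randomly available. Goyal, Humair, Papadigenopoulos and Zeevi (2023) prove a prophet inequality with this factor. Ahmadnejadsaein and El Housni (2025) prove a correlation gap, and El Housni and Hennebelle (2026) unify and extend these results. Our Lemma 4 is a form of their inequality and is not new. Their tight examples compare firms with different information or different control over availability. Our Theorem 2 is a computational limit for a problem whose data are fully known. It relies on a hardness theorem of Guruswami and Lee (2018).

With small demands and no stocking costs, our objective is nearly bilinear. Feige, Jain, Mahdian and Mirrokni (2007) prove nearly logarithmic hardness, in terms of instance size, for a closely related max-min fractional covering problem. El Housni, Foussoul and Goyal (2021) approximate bilinear packing programs by sampling and scaling. Our third contribution adapts these phenomena to the present model and to the parameter $d$. The main new results are the first two contributions, which do not follow from these papers.

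We also borrow several standard tools. The tests in Section 5 follow the partition systems of Feige (1998) and the agreement argument of Moshkovitz (2015). Sampling constraints to reduce degrees follows Trevisan (2001). Rounding followed by the removal of conflicts follows Bansal, Korula, Nagarajan and Srinivasan (2012).

## 2 Problem Formulation

There are $n$ products, partitioned into markets $N_1,\ldots,N_K$. Customers of market $k$ arrive over a unit horizon as a Poisson process with rate $\lambda_k>0$. Product $i$ has preference weight $v_i>0$, unit revenue $p_i$ and unit stocking cost $c_i\in[0,p_i]$. When $S\subseteq N_k$ is offered, a customer chooses $i\in S$ with probability $v_i/(1+\sum_{i'\in S}v_{i'})$. Each stocked unit of product $i$ occupies one unit of every resource in a set $A_i$, where $1\le |A_i|\le d$. Resource $j$ has a positive integer capacity $C_j$.

Each market may divide the horizon among several offer sets. Let $\mu_i$ be the mean demand for product $i$, and let $t_k$ be the mean number of customers in market $k$ who choose nothing. The proof of Theorem 1 in Topaloglu (2013) shows that the attainable vectors $(\mu,t)$ are exactly the nonnegative solutions of (2) below. Writing
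$$h(\mu,x)=\mathbb E\{\min\{\mathsf{Pois}(\mu),x\}\},\qquad g_i(\mu,x)=p_i\,h(\mu,x)-c_i\,x,$$
we obtain the problem
$$
\begin{aligned}
Z^*=\max\quad&\sum_{i=1}^n g_i(\mu_i,x_i)&&&&(1)\\
\text{subject to}\quad&\sum_{i\in N_k}\mu_i+t_k=\lambda_k,\quad \mu_i\le v_i\,t_k&&\text{for all }k\text{ and }i\in N_k&&(2)\\
&\sum_{i:\,j\in A_i}x_i\le C_j&&\text{for all }j&&(3)\\
&\mu,t,x\ge0.&&&&(4)
\end{aligned}
$$
One market without (3) gives the model of Topaloglu (2013). Setting $c=0$ gives the probabilistic nonlinear program under logit choice. As in both models, $x$ is continuous, so our lower bounds do not come from an integrality requirement.

An *$\alpha$-approximation* is a randomized algorithm that returns a feasible solution with expected objective value at least $\alpha Z^*$, in time polynomial in the input length and $\max_j C_j$. The usual linear program for independent demands has the same dependence on the capacities. Our algorithms evaluate $h$ numerically. This adds an absolute error of $2^{-b}$ at a cost polynomial in $b$, which we suppress.

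Each reduction below separates the optimal values of two kinds of instances by a constant factor. An approximation that beats this factor distinguishes them after a constant number of runs, even with the error just mentioned. This places NP in BPP and hence gives NP = RP.

The next lemma collects the properties of $h$ that we need. Its proof is in Appendix A.1.

**Lemma 1** *(a) The function $h$ is nondecreasing and concave in each argument, vanishes when either argument is zero, and is linear in $x$ between consecutive integers.*

*(b) We have $h(\mu,x)\le\min\{\mu,x\}$, $h(\mu,x)\le\mu\min\{x,1\}$ and $h(\mu,1)\ge\mu/(1+\mu)$.*

*(c) For $x\ge1$, we have $h(\mu,x)\ge\big(1-\frac1{2\sqrt x}\big)\min\{\mu,x\}$.*

*(d) Let $x\ge1$ be an integer and $0<\Delta\le1$. If $\tilde\mu$ is the mean preserving random rounding of $\mu$ to the adjacent multiples of $\Delta$, then $\mathbb E\{h(\tilde\mu,x)\}\ge(1-\Delta)\,h(\mu,x)$.*

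## 3 Lower Bound Under Large Capacities

In this section and the next, we set $c=0$. The difficulty comes from markets with one popular, cheap product and many unpopular, expensive ones. Closing the popular product raises the demand for all of the others at once. This one decision affects the value of an arbitrarily large amount of capacity, so its effect does not average out as the capacities grow.

We use Theorem 1.1 of Guruswami and Lee (2018). For fixed integers $Q,q\ge2$ and fixed $\gamma>0$, given a hypergraph with vertex set $V$ whose edges each have $Qq$ vertices, it is NP-hard to distinguish between the following cases.

* **Yes.** The vertices can be colored with $q$ colors so that every color appears at least $Q-1$ times in every edge.
* **No.** Every set of at least $\gamma|V|$ vertices contains an edge.

**Theorem 2** *For every $\epsilon>0$, it is NP-hard to approximate problem (1)-(4) with $c=0$ and unrestricted $d$ within a factor of $1/2+\epsilon$. This remains true when every capacity exceeds a prescribed polynomial in the number of markets and resources.*

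*Proof.* Fix a large integer $q$, and put $Q=q^2$, $\gamma=1/q^2$ and $s=Q+q-1$. In the yes case, each color appears at most $Qq-(q-1)(Q-1)=s$ times in an edge. Also, $s/(Qq)\le 1/q+\gamma$.

Let $M\ge\gamma^{-2}$ be an integer. Each edge is a resource with capacity $sM$. Each vertex $u$ is a market with arrival rate one. The market has a private resource with capacity $M$, used by all of its products. It has one *local* product with weight $1/\gamma$ and revenue one. It also has $M$ *connecting* products, each with weight $\gamma/M$ and revenue $q/\gamma$. A connecting product additionally uses every edge that contains $u$.

Consider the yes case, and let $T$ be a largest color class. Each market in $T$ offers its connecting products and stocks one unit of each. Each such product has mean demand $\gamma/(M(1+\gamma))$, so by Lemma 1(b) the market earns at least $q/(1+2\gamma)\ge(1-2\gamma)q$. Every other market offers its local product and stocks $M$ units. By Lemma 1(c), it earns at least $(1-\gamma/2)/(1+\gamma)\ge1-2\gamma$. The solution is feasible because each edge has at most $s$ vertices in $T$. Since $|T|\ge|V|/q$,
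$$Z^*\ge(1-2\gamma)\big(|V|+(q-1)|T|\big)\ge(1-2\gamma)(2-1/q)\,|V|.\tag{5}$$

Consider the no case and any feasible solution. Let $\xi_u\in[0,1]$ be the average of $\min\{x_i,1\}$ over the connecting products of market $u$. Constraints (3) give $\sum_{u\in e}\xi_u\le s$ for every edge $e$. By (2) and Lemma 1(b), market $u$ earns at most
$$1-t_u+q\,t_u\,\xi_u\le1+[q\,\xi_u-1]^+,$$
where $[a]^+=\max\{a,0\}$. Let $T=\{u:q\,\xi_u>1\}$. Repeatedly remove from $T$ the vertices of an edge that it contains, until fewer than $\gamma|V|$ vertices remain. The average of $\xi$ on each removed edge is at most $1/q+\gamma$. Hence $\sum_{u\in T}\xi_u\le|T|/q+2\gamma|V|$, and
$$Z^*\le|V|+2q\gamma|V|=(1+2/q)\,|V|.\tag{6}$$
The ratio of the bound in (6) to the bound in (5) tends to $1/2$ as $q$ grows. The numbers of markets and resources do not depend on $M$, so we may choose $M$ larger than any prescribed polynomial in them. □

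The solution in the yes case uses integer stocks and one offer set per market, whereas (6) covers all solutions. Thus, the theorem also holds if either restriction is imposed. The same is true of all our lower bounds.

The connecting products above use many resources. A constant loss persists when each product uses just one, as with parallel flights. We prove the next result in Appendix A.2.

**Proposition 3** *For every $\epsilon>0$, it is NP-hard to approximate problem (1)-(4) with $c=0$ and $d=1$ within a factor of $84/85+\epsilon$, even with capacities as large as in Theorem 2.*

## 4 Approximation Under Large Capacities

To match Theorem 2, we assign a target demand and a stock to each product independently, and then reconcile the targets within each market. The following known inequality, discussed in Section 1, bounds the loss from the second step. Appendix A.3 gives a short proof.

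**Lemma 4** *Let $(w_i,r_i)$ be finitely many independent, finitely supported random pairs with $0\le w_i<1$, $r_i\ge0$ and $\sum_i\mathbb E\{w_i\}\le1$. Suppose that $r_i=0$ whenever $w_i=0$. Put $u_i=w_i/(1-w_i)$ and $\rho_i=r_i/w_i$, with $0/0=0$. Then*
$$\mathbb E\Big\{\max_S\frac{\sum_{i\in S}u_i\,\rho_i}{1+\sum_{i\in S}u_i}\Big\}\ge\frac12\sum_i\mathbb E\{r_i\}.$$

**Theorem 5** *Let $1/\eta\ge10$ be an integer. If $c=0$ and every capacity is at least $3\eta^{-4}\ln(d/\eta)$, then problem (1)-(4) has a $(1/2-4\eta)$-approximation that returns integer stocks.*

*Proof.* For $i\in N_k$, constraints (2) imply that $\mu_i\le b_i:=\lambda_kv_i/(1+v_i)$. Let $L=\eta^{-2}$. Call product $i$ *heavy* if $b_i\ge L$ and *light* otherwise. A *plan* is a pair $(\mu,x)$ consisting of a demand and a stock.

We begin with a linear program. A heavy product has a variable $s_i\in[0,b_i]$, which contributes demand $s_i$, stock $s_i$ and revenue $p_is_i$. A light product has a probability variable for each plan in which $\mu\in[0,b_i]$ is a multiple of $\eta b_i/L$ and $x\in\{0,\ldots,L\}$. These variables sum to at most one, and the product contributes the corresponding expectations of $\mu$, $x$ and $p_ih(\mu,x)$. We maximize total revenue, subject to total demand at most $\lambda_k$ in each market and total stock at most $C_j$ on each resource.

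The optimal value of this program is at least $(1-\eta)^2Z^*$. To see this, take an optimal solution to (1)-(4). For a heavy product, set $s_i=\min\{\mu_i,x_i\}$, which loses no revenue. For a light product, first truncate $x_i$ at $L$. Since $\mu_i<L$, this retains a fraction $1-\eta$ of its revenue by Lemma 1(b) and (c). Then round $x_i$ and $\mu_i$ independently to adjacent grid points, preserving their means. This retains a further fraction $1-\eta$ by Lemma 1(a) and (d).

Multiply an optimal solution of the linear program by $1-2\eta$, and choose plans independently as follows.

* A light product draws a plan according to its variables.
* A heavy product with $s_i<L$ draws $(L,L)$ with probability $s_i/L$.
* A heavy product with $s_i\ge L$ takes $(s_i,\lfloor s_i\rfloor)$. We call it *fixed*.

Any remaining probability goes to the plan $(0,0)$. Let $(\hat\mu_i,\hat x_i)$ be the chosen plan and $r_i=p_ih(\hat\mu_i,\hat x_i)$. By Lemma 1(c), each heavy product has $\mathbb E\{r_i\}\ge(1-\eta/2)(1-\eta^2)p_is_i\ge(1-\eta)p_is_i$. Therefore,
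$$\Gamma:=\sum_i\mathbb E\{r_i\}\ge(1-2\eta)(1-\eta)^3Z^*\ge(1-5\eta)Z^*.$$

Next, we satisfy (2). In market $k$, set $w_i=\hat\mu_i/\lambda_k$, and let $S$ attain the maximum in Lemma 4. Such a set consists of the products with the largest $\rho_i$ and can be found by sorting. Put $t_k=\lambda_k/(1+\sum_{i\in S}u_i)$. Put $\mu_i=u_it_k$ for $i\in S$ and $\mu_i=0$ otherwise. Since $\hat\mu_i\le b_i$, we have $u_i\le v_i$, so (2) holds. Moreover, $\mu_i\le\lambda_ku_i/(1+u_i)=\hat\mu_i$. By concavity, product $i\in S$ earns at least
$$\frac{\mu_i}{\hat\mu_i}\,r_i=\frac{u_i\,\rho_i}{1+\sum_{i'\in S}u_{i'}},$$
where we may assume that $S$ omits products with $\hat\mu_i=0$. Each product earns at most $r_i$, and Lemma 4 shows that the expected total revenue is at least $\Gamma/2$.

Finally, we satisfy (3). Remove the stock of every product that is not fixed and uses an overloaded resource. The fixed products fit on their own, so the result is feasible. Condition on the plan of a product $i$ that is not fixed, and take $j\in A_i$. We have $\hat x_i\le L\le\eta C_j$, and the other products place a mean load of at most $(1-2\eta)C_j$ on $j$. An overload therefore requires their load to exceed its mean by $\eta C_j$. The random part of that load is a sum of independent variables in $[0,L]$, with variance at most $LC_j$. Bernstein's inequality bounds the probability by $\exp(-\eta^2C_j/(3L))\le\eta/d$.

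Thus, product $i$ loses its stock with conditional probability at most $\eta$, and the expected loss is at most $\eta\Gamma$. What remains is at least $(1/2-\eta)(1-5\eta)Z^*\ge(1/2-4\eta)Z^*$. □

Since $d$ is at most the number of resources, the instances of Theorem 2 can be made to satisfy the capacity condition of Theorem 5 for any fixed $\eta$. The two theorems therefore identify the threshold $1/2$.

## 5 Lower Bounds for the General Model

We now show that no constant guarantee survives if either hypothesis of Theorem 5 is dropped. To control $d$, we reduce from label cover.

A label cover instance has a biregular bipartite graph with sides $U$ and $W$, a label set $[R]=\{1,\ldots,R\}$, and a map $\pi_{uw}:[R]\to[R]$ for each edge. A labeling $\sigma$ satisfies the edge $(u,w)$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. There is an absolute constant $c_0$ such that, for every fixed $\gamma\in(0,1/2]$ and some $R\le\gamma^{-c_0}$, it is NP-hard to distinguish between the following cases (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form).

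* **Yes.** Some labeling $\sigma$ satisfies all edges.
* **No.** Every labeling satisfies at most a fraction $\gamma$ of the edges.

Fix a large integer $\kappa$, take $\gamma=1/(4\kappa^5)$ and let $m=|U|$.

For $q\le\kappa$, a *test of order $q$* is a random subset of $U\times[R]$, generated as follows. Choose $w\in W$ uniformly, choose neighbors $u_1,\ldots,u_q$ of $w$ independently and uniformly, and choose a uniformly random function $f:[R]\to[q]$. The test is
$$F=\{(u_\ell,a):\ \ell\in[q],\ f(\pi_{u_\ell w}(a))=\ell\}.$$
Each $u_\ell$ is uniform on $U$, so any given pair belongs to $F$ with probability at most $1/m$. In the yes case, $F$ contains exactly one pair of the form $(u,\sigma(u))$, namely the one with $\ell=f(\sigma(w))$.

For a vector $\xi$ on $U\times[R]$, let $\xi(F)$ be its sum over $F$, and let $\bar\xi=\frac1m\sum_{u,a}\xi(u,a)$ be its *mean*. Call $\xi$ *sparse* if it has the following properties.

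* Its entries lie in $\{0\}\cup[1/\kappa,1]$, and at most $6m$ of them are nonzero.
* We have $\sum_a\xi(u,a)\le1$ for each $u$, and $\bar\xi\ge1/\kappa$.

In the no case, a test has a definite chance of collecting a large weight from any sparse vector.

**Lemma 6** *In the no case, if $\xi$ is sparse and $F$ is a test of order $q$, then $\mathbb P\{\xi(F)\ge q\bar\xi/14\}\ge q^{-q}/(4\kappa)$.*

*Proof.* Let $\Lambda_u=\{a:\xi(u,a)>0\}$, so that $|\Lambda_u|\le\kappa$. Say that positions $\ell\ne\ell'$ *collide* if $\pi_{u_\ell w}(\Lambda_{u_\ell})$ and $\pi_{u_{\ell'}w}(\Lambda_{u_{\ell'}})$ intersect.

Consider the following random labeling. Each $u$ takes a uniform element of $\Lambda_u$. Each $w$ independently picks a uniform neighbor $u'$ and takes the image under $\pi_{u'w}$ of a uniform element of $\Lambda_{u'}$. An empty list gives an arbitrary label. The expected fraction of satisfied edges is at least $\kappa^{-2}$ times the probability that two given positions collide. That probability is therefore at most $\kappa^2\gamma$, and the probability of any collision is at most $\kappa^4\gamma=1/(4\kappa)$.

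Now consider the pairs $(\ell,a)$ with $a\in\Lambda_{u_\ell}$, weighted by $\xi(u_\ell,a)$. Let $H$ be their number and $X$ their total weight. Let $Y$ be the weight of the $\min\{q,H\}$ heaviest ones. Then
$$\mathbb E\{H\}\le6q,\qquad \mathbb E\{X\}=q\bar\xi,\qquad X\le q,\qquad X\le Y(1+H/q).$$
With $y=q\bar\xi/14$, these relations give $q\bar\xi\le7y+q\,\mathbb P\{Y\ge y\}$. Hence $\mathbb P\{Y\ge y\}\ge\bar\xi/2\ge1/(2\kappa)$.

With probability at least $1/(4\kappa)$, we thus have $Y\ge y$ and no collision. This event does not depend on $f$. On it, the heaviest pairs give distinct elements of $U\times[R]$, and the requirements $f(\pi_{u_\ell w}(a))=\ell$ for these pairs are consistent. There are at most $q$ requirements, so they all hold with probability at least $q^{-q}$. □

Tests will serve as resources. The next lemma lets us keep only a few of them per product.

**Lemma 7** *Let $F$ be a random subset of a finite set $I$ that contains each element with probability at most $\rho$. Let $\Xi\subseteq\{0,1/\kappa,\ldots,1\}^I$, and suppose that $\mathbb P\{\xi(F)>1\}\ge\beta$ for every $\xi\in\Xi$. Draw $J=\lceil(|I|\ln(\kappa+1)+3)/\beta\rceil$ independent copies of $F$. With probability at least $0.9$, every $\xi\in\Xi$ has sum greater than one on some copy.*

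*Furthermore, delete each element that lies in more than $20\rho J$ copies. Regardless of the hypothesis on $\Xi$, any given subset of $I$ keeps at least half of its elements with probability at least $0.9$.*

*Proof.* The first claim fails with probability at most $(\kappa+1)^{|I|}e^{-\beta J}\le e^{-3}$. By Markov's inequality, an element is deleted with probability at most $1/20$. A second application of the inequality gives the second claim. □

One level of tests is enough to handle a single market.

**Proposition 8** *There is a constant $a_1>0$ such that, for every sufficiently large fixed $d$, problem (1)-(4) has no $(a_1\log\log d/\log d)$-approximation unless NP = RP. This holds with one market, unit capacities and $c=0$.*

*Proof.* The products are $I=U\times[R]$. The arrival rate is one, and each product has weight $1/m$ and revenue $m$. Each set $\{u\}\times[R]$ shares a resource of unit capacity.

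Let $\Xi$ consist of the sparse vectors whose entries are multiples of $1/\kappa$ and whose mean is at least $15/\kappa$. In the no case, Lemma 6 shows that tests of order $\kappa$ satisfy the hypothesis of Lemma 7 with $\rho=1/m$ and $\beta=\kappa^{-\kappa}/(4\kappa)$. Draw the copies, make each one a resource of unit capacity, and carry out the deletions. A remaining product uses at most $1+20J/m=\exp(O(\kappa\log\kappa))$ resources. The bounds below hold with probability at least $0.9$.

In the yes case, offer the remaining products $(u,\sigma(u))$ and stock one unit of each. There are between $m/2$ and $m$ of them. Each has mean demand at least $1/(2m)$ and earns at least $1/3$, so $Z^*\ge m/6$.

In the no case, the revenue is at most $\sum_i(m\mu_i)x_i$. Since $m\mu_i\le1$ and $\sum_im\mu_i\le m$, it is at most the sum of the $m$ largest stocks. Keep these stocks and round them down to multiples of $1/\kappa$, losing at most $m/\kappa$. The resulting vector respects all capacities, so it is not in $\Xi$ and its sum is below $15m/\kappa$. Hence $Z^*\le16m/\kappa$.

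The two cases differ by a factor of $\kappa/96$. Given $d$, we can take $\kappa=\Omega(\log d/\log\log d)$. □

Stocking costs allow a second level. A product is then profitable only if its demand passes a threshold, which limits the total demand that its market can attract. We use a sequence of such thresholds to force each market to choose one block of products, and then a small subset of that block.

**Theorem 9** *There is a constant $a_2>0$ such that, for every sufficiently large fixed $d$, problem (1)-(4) with stocking costs and multiple markets has no $(a_2\log\log\log d/\log d)$-approximation unless NP = RP. This holds when all capacities equal any fixed positive integer, and also when they exceed a prescribed polynomial in the number of products and resources.*

*Proof.* Take a large integer $q_1$, and let $q_2=\lceil\ln q_1\rceil$ and $\kappa=q_1q_2$. Let $M$ be the desired common capacity.

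*Products and resources.* The products are the tuples $(u,a,u',a')$ in $I=(U\times[R])^2$. Such a product belongs to market $u$ and to *block* $(u,a)$. Each block is a copy of $U\times[R]$. For each $(u,a,u')$, the products $(u,a,u',\cdot)$ share a resource.

A *compound test* is generated by drawing a test $F$ of order $q_1$ and, for each $(u,a)\in F$, an independent test $F_{ua}$ of order $q_2$. It consists of the products with $(u,a)\in F$ and $(u',a')\in F_{ua}$. It contains any given product with probability at most $1/m^2$. In the yes case, it contains exactly one product of the form $(u,\sigma(u),u',\sigma(u'))$.

Let $\Xi$ consist of the vectors $\xi\in\{0,1/\kappa,\ldots,1\}^I$ such that each market has at most one nonzero block, each nonzero block is sparse, and the sum of all entries is at least $200m^2/\kappa$. For $\xi\in\Xi$, let $\zeta(u,a)$ be the mean of block $(u,a)$. Then $\zeta$ is sparse and $\bar\zeta\ge200/\kappa$.

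In the no case, Lemma 6 gives $\zeta(F)\ge q_1\bar\zeta/14$ with probability at least $q_1^{-q_1}/(4\kappa)$. The test $F$ involves at most $q_1$ markets, so it contains at most $q_1$ nonzero blocks. Given $F$, each of these blocks independently places weight at least $q_2\,\zeta(u,a)/14$ on $F_{ua}$ with probability at least $q_2^{-q_2}/(4\kappa)$. Thus, the compound test has weight at least $\kappa\bar\zeta/196>1$ with probability at least
$$\beta=q_1^{-q_1}\,q_2^{-\kappa}\,(4\kappa)^{-q_1-1}.$$
Apply the construction of Lemma 7 with $\rho=1/m^2$, making each copy a resource. Since $\rho|I|=R^2$ and $R$ is polynomial in $\kappa$, the logarithm of the number of resources per product is at most
$$\ln(1/\beta)+O(\log\kappa)=O(q_1\log\kappa)+\kappa\ln q_2=O(\kappa\log\log\kappa).\tag{7}$$

*Weights, revenues and costs.* Let $\delta=1/(6\kappa)$. All markets have the same integer arrival rate $\lambda\ge1$, chosen so that
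$$8M\lambda^M\exp(-2\lambda\,\delta^{2R}/m)\le1.\tag{8}$$
Since $\delta$ and $R$ are constants, a value polynomial in $m$ and $M$ suffices. A product in block $(u,a)$ has weight $v_a=\delta^a/m$. Define the threshold $\tau_a=\lambda v_a(1-3\delta^a)$. The revenue $p_a$ is a power of two in $[e^{\tau_a},4e^{\tau_a}]$, and the cost is $p_a-1$. These numbers have $O(\lambda)$ bits. The profit from the product is
$$g(\mu,x)=x-p_a\,\mathbb E\{[x-\mathsf{Pois}(\mu)]^+\}.$$
The expectation is at least $xe^{-\mu}$. For $x=M$ and $\mu\le\lambda$, it is at most $M\,\mathbb P\{\mathsf{Pois}(\mu)<M\}\le M^2\lambda^Me^{-\mu}$. Together with (8), these bounds give
$$g(\mu,x)\le x,\qquad g(\mu,x)\le0\ \text{ if }\mu\le\tau_a,\qquad g(\mu,M)\ge M/2\ \text{ if }\lambda v_a(1-\delta^a)\le\mu\le\lambda.\tag{9}$$

*The yes case.* Each market $u$ offers its remaining products of the form $(u,\sigma(u),u',\sigma(u'))$ and stocks $M$ units of each. No resource is used by two of these products. With $a=\sigma(u)$, the total offered weight in market $u$ is at most $\delta^a$. Each mean demand is therefore at least $\lambda v_a/(1+\delta^a)\ge\lambda v_a(1-\delta^a)$. By (9) and Lemma 7, we have $Z^*\ge Mm^2/4$ with probability at least $0.9$.

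*The no case.* Suppose that the first conclusion of Lemma 7 holds, and take any feasible solution. In a market $u$ that has a product with positive profit, let $a$ be the largest index of a block that contains one. By (2) and (9), we have $v_at_u>\tau_a$, so the total demand in the market is below $3\lambda\delta^a$. On the other hand, a profitable product in a block with index $b$ has demand above $\tau_b\ge\lambda\delta^b/(2m)$. Consequently, block $(u,a)$ has at most $6m$ profitable products, and the blocks with smaller indices have at most $6m\delta=m/\kappa$ in total.

We build a vector $\xi$ from the values $x_i/M\le1$ of the profitable products in three steps. In each market, we discard the blocks with indices below $a$, round the remaining values down to multiples of $1/\kappa$, and discard the remaining block if its mean is below $1/\kappa$. These steps lose at most $m/\kappa$, $6m/\kappa$ and $m/\kappa$ per market, respectively.

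Every nonzero block of $\xi$ is sparse, because the products $(u,a,u',\cdot)$ share a resource. Also, $\xi$ has sum at most one on every resource, so $\xi\notin\Xi$. Its total is therefore below $200m^2/\kappa$. Using $g(\mu,x)\le x$, we obtain $Z^*\le208Mm^2/\kappa$.

The two cases differ by a factor of $\kappa/832$. Given $d$, bound (7) allows us to choose $q_1$ so that $\kappa=\Omega(\log d/\log\log\log d)$. Finally, the numbers of products and resources do not depend on $M$. □

The construction uses very thin relative margins in order to cover all capacities. For $M=1$, polynomially bounded data suffice. Take $\lambda=1$, $p_a=1/(v_a\delta^a)$ and cost $(1-3\delta^a)/\delta^a$. For $x\le1$ and $\mu\le v_a$, Lemma 1(b) gives $g(\mu,x)\le3x$, with $g(\mu,x)\le0$ when $\mu\le\tau_a$. It also gives $g(\mu,1)\ge1$ when $\mu\ge v_a/(1+\delta^a)$. These bounds can replace (9), changing only the constant.

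## 6 Approximation for the General Model

The matching algorithm has the same two levels as the construction in Theorem 9. Each market first draws a demand budget, and its products then draw their plans.

**Theorem 10** *For large $d$, problem (1)-(4) has an $\Omega(\log\log\log d/\log d)$-approximation. If $c=0$ or there is one market, then it has an $\Omega(\log\log d/\log d)$-approximation. The returned stocks may be fractional.*

*Proof.* A *budget* for market $k$ is a number $B\in(0,\lambda_k/2]$. For $i\in N_k$, define
$$b_i(B)=\min\Big\{v_i(\lambda_k-B),\ \frac{\lambda_kv_i}{1+v_i}\Big\}.$$
Demands with $\mu_i\le b_i(B)$ are feasible for (2) if their sum is at most $B$, or if only one of them is nonzero. Say that the demands of a market *fit* $B$ if $\mu_i\le b_i(B)$ for all $i$ and their sum is at most $2B$.

If $c=0$, then we allow only the budget $\lambda_k/2$. Halving the demands of an optimal solution makes them fit this budget and, by concavity, retains half of the revenue.

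Otherwise, we allow the budgets $\lambda_k2^{-\ell}$ for $\ell=1,2,\ldots$, stopping at the first that is at most $\lambda_k\min_{i\in N_k}v_i/(1+v_i)$. There are polynomially many. Since $g_i$ is nondecreasing in $\mu$, we may raise a demand in an optimal solution until $\mu_i=v_it_k$ for some $i\in N_k$. The total demand $D$ of the market then satisfies $\lambda_kv_i/(1+v_i)\le D<\lambda_k$. Some allowed budget has $B\le D<2B$, and the demands fit it.

Under budget $B$, the plans of product $i$ are the pairs $(\mu,x)$ with
$$\mu\in\{\min\{b_i(B),\ell B/n\}:\ell=1,\ldots,2n\},\qquad x\in\{1,\ldots,\min_{j\in A_i}C_j\},\qquad g_i(\mu,x)>0.$$
Let $\theta_{kB}$ be the probability that market $k$ uses budget $B$. Let $z_{iB}(\mu,x)$ be the probability that it does so and product $i$ uses plan $(\mu,x)$. We maximize $\sum g_i(\mu,x)\,z_{iB}(\mu,x)$ over nonnegative variables, subject to $\sum_B\theta_{kB}=1$ for every $k$ and
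$$
\begin{aligned}
\sum_{(\mu,x)}z_{iB}(\mu,x)&\le\theta_{kB}&&\text{for all }k,B\text{ and }i\in N_k&&(10)\\
\sum_{i\in N_k}\sum_{(\mu,x)}\mu\,z_{iB}(\mu,x)&\le3B\,\theta_{kB}&&\text{for all }k,B&&(11)\\
\sum_{i\in N_k:\,j\in A_i}\sum_{(\mu,x)}x\,z_{iB}(\mu,x)&\le C_j\,\theta_{kB}&&\text{for all }k,B,j&&(12)\\
\sum_{i:\,j\in A_i}\sum_B\sum_{(\mu,x)}x\,z_{iB}(\mu,x)&\le C_j&&\text{for all }j.&&(13)
\end{aligned}
$$
The optimal value $Z^{LP}$ is at least $Z^*/2$. Indeed, start from the solution above whose demands fit the allowed budgets. Round each demand up to the grid, which adds at most $B$ per market. Split each stock between the adjacent integers, and discard pairs with nonpositive profit.

Given an optimal solution of the linear program, each market independently draws a budget from $\theta$. Its products then independently draw plans with probabilities $z_{iB}(\mu,x)/\theta_{kB}$, drawing no plan with the remaining probability. The *load* of resource $j$ is the stock drawn on it divided by $C_j$. For a parameter $\kappa\ge16$, call a product with a plan *good* if the demand drawn in its market is at most $14B$ and every resource in $A_i$ has load at most $\kappa$.

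Condition on the plan of product $i$ and the budget of its market. Its own demand is at most $2B$. By (11) and Markov's inequality, the demand in its market exceeds $14B$ with probability at most $1/4$.

To bound the load of $j\in A_i$, we use the inequality
$$\mathbb E\{e^{sX}\}\le\exp(e^s\,\mathbb E\{X\})\qquad\text{for }X\in[0,1]\text{ and }s\ge0.\tag{14}$$
Each product contributes at most one to the load. By (12) and (14), the moment generating function of the load from the market of product $i$ is at most $\exp(s+e^s)$.

For another market $k$, let $Y_k$ be its mean load given its budget. By (12) and (13), we have $Y_k\in[0,1]$ and $\sum_k\mathbb E\{Y_k\}\le1$. Applying (14) first to the products and then to $Y_k$, this market contributes a factor of at most
$$\mathbb E\{\exp(e^sY_k)\}\le\exp\big(\exp(e^s)\,\mathbb E\{Y_k\}\big).$$
The moment generating function of the whole load is thus at most $\exp(s+e^s+\exp(e^s))$. Taking $s=\ln\ln\kappa$, the load exceeds $\kappa$ with probability at most $\exp(3\kappa-\kappa\ln\ln\kappa)$. This is at most $1/(4d)$ for some $\kappa=O(\log d/\log\log\log d)$.

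If $c=0$, then each $Y_k$ is deterministic. If there is one market, then there are no other markets to consider. In both cases, the moment generating function is at most $\exp(s+2e^s)$. Taking $s=\ln\kappa$ gives the bound $\exp(3\kappa-\kappa\ln\kappa)$, so $\kappa=O(\log d/\log\log d)$ suffices.

With these choices, each product is good with conditional probability at least $1/2$. The plans of the good products therefore have expected total profit at least $Z^{LP}/2$.

It remains to obtain a feasible solution. In each market, place the good products in singleton groups, and merge two groups whenever both have demand at most $B/2$. At the end, every group is a singleton or has demand at most $B$, so its demands are feasible for (2). All but at most one group have demand above $B/2$, so there are at most 28 groups. Keep the most profitable group in each market and divide its stocks by $\kappa$. Constraints (3) now hold. By concavity, $g_i(\mu,x/\kappa)\ge g_i(\mu,x)/\kappa$, so the expected profit is at least $Z^{LP}/(56\kappa)\ge Z^*/(112\kappa)$. □

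## 7 Conclusion and Discussion

The compact formulation of Topaloglu (2013) extends to a network, but the ability to solve it accurately does not. Without stocking costs and with large capacities, the threshold is $1/2$ when $d$ is unrestricted. With stocking costs, it is of order $\log\log\log d/\log d$ for large $d$, regardless of the capacities. These statements concern computing an optimal solution of the static model. They do not compare that model with policies that react to sales.

Two questions remain. Our tight lower bounds need products that use many resources, and we do not determine the exact threshold for small $d$. For $d=1$, $c=0$ and large capacities, Proposition 3 and Theorem 5 place it between $1/2$ and $84/85$. Also, Theorem 2 uses many markets, and we do not determine the best guarantee for a single market with large capacities.

## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

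The claims about $x$ in (a) hold for each integer realization of the demand. For an integer $x\ge1$, the first two derivatives of $h$ in $\mu$ are $\mathbb P\{\mathsf{Pois}(\mu)\le x-1\}$ and $-\mathbb P\{\mathsf{Pois}(\mu)=x-1\}$. Interpolating in $x$ completes (a).

For an integer $D\ge0$, the quantity $\min\{D,x\}$ is at most each of $D$, $x$ and $D\min\{x,1\}$. Also, $h(\mu,1)=1-e^{-\mu}$ and $e^\mu\ge1+\mu$. This proves (b).

We have $h(x,x)=x-\frac12\mathbb E\{|\mathsf{Pois}(x)-x|\}\ge x-\frac12\sqrt x$. Part (c) follows by monotonicity when $\mu\ge x$ and by concavity when $\mu<x$.

For (d), the second derivative in $\mu$ is at least $-1$. The loss is therefore at most half of the variance of $\tilde\mu$, and hence at most $\frac12\Delta\min\{\mu,\Delta\}$. By (a) and (b), we have $h(\mu,x)\ge\frac12\min\{\mu,1\}$, so the loss is at most $\Delta\,h(\mu,x)$. □

### A.2 Proof of Proposition 3

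By Håstad (2001), for every $\epsilon'>0$, given a graph $(V,E)$ with parallel edges allowed and a number $\chi$, it is NP-hard to distinguish whether the maximum cut size $\chi^*$ is at least $\chi$ or at most $(16/17+\epsilon')\chi$. Since $\chi^*\ge|E|/2$ always holds, we may assume that $\chi\ge|E|/2$.

Fix a small rational $\gamma>0$ and an integer $M\ge\gamma^{-2}$. Each vertex $u$ is a market with arrival rate one. It has a local product with weight $1/\gamma$ and revenue $\deg(u)$, which uses a private resource of capacity $M$. Each edge $e$ is also a resource of capacity $M$. Each endpoint of $e$ has $M$ products that use only $e$, with weight $\gamma/(M|E|)$ and revenue $2|E|/\gamma$.

By (2), (3) and Lemma 1(b), the local product of $u$ earns at most $\deg(u)(1-t_u)$, and the products on $e=\{u,u'\}$ together earn at most $2\max\{t_u,t_{u'}\}$. The total revenue is thus at most
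$$\sum_u\deg(u)(1-t_u)+2\sum_{\{u,u'\}\in E}\max\{t_u,t_{u'}\}=2|E|+\sum_{\{u,u'\}\in E}|t_u-t_{u'}|\le2|E|+\chi^*.$$
The inequality holds because a convex function on $[0,1]^V$ attains its maximum at a vertex.

Conversely, let $T$ be one side of a maximum cut. Markets outside $T$ offer their local products with $M$ units each. Markets in $T$ offer all of their other products, whose total weight is at most $\gamma$. For each edge that meets $T$, choose an endpoint in $T$ and stock one unit of each of its $M$ products on that edge. As in the proof of Theorem 2, each such edge earns at least $2(1-2\gamma)$, and each market $u\notin T$ earns at least $(1-2\gamma)\deg(u)$. Hence
$$(1-2\gamma)(2|E|+\chi^*)\le Z^*\le2|E|+\chi^*.$$
Since $2|E|+\chi\le5\chi$, the ratio between the optimal values in the two cases is at most $(84/85+\epsilon'/5)/(1-2\gamma)$. Taking $\epsilon'$ and $\gamma$ small proves the claim, and $M$ can be chosen as in Theorem 2. □

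### A.3 Proof of Lemma 4

Let $\Psi$ be the maximum in the lemma, and let $\Psi_{-i}\le\Psi$ be the same maximum without product $i$. A set $S$ has value at least $y$ exactly when $\sum_{i\in S}u_i(\rho_i-y)\ge y$. Therefore,
$$\Psi=\sum_iu_i[\rho_i-\Psi]^+,\qquad \Psi_{-i}=\sum_{i'\ne i}u_{i'}[\rho_{i'}-\Psi_{-i}]^+.$$
Subtracting and using $\Psi_{-i}\le\Psi$ gives $\Psi-\Psi_{-i}\le u_i[\rho_i-\Psi]^+$. It follows that $\rho_i-\Psi_{-i}\le(1+u_i)[\rho_i-\Psi]^+$. Multiplying by $w_i=u_i/(1+u_i)$ and summing over $i$, we obtain
$$\sum_i(r_i-w_i\Psi_{-i})\le\Psi.$$
The variables $w_i$ and $\Psi_{-i}$ are independent, so
$$\sum_i\mathbb E\{r_i\}\le\mathbb E\{\Psi\}+\sum_i\mathbb E\{w_i\}\,\mathbb E\{\Psi_{-i}\}\le2\,\mathbb E\{\Psi\}.\qquad\square$$
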